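\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rank}{\operatorname{Rank}}

\title{The Variance Factor Determines When\\ Averaged Random Projections Can Be Reused}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged compressed least squares fits a regression on each of $K$ random
$d$-dimensional projections of $p$ variables and averages the results. We ask
how large $K$ must be if the same projections are to serve every design and
every response, however ill-conditioned the design. The answer is governed by
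the variance factor $\tau\in[d^2/p,d]$ of the infinite average. Put
$\kappa=(d-d^2/p)/\max(d-\tau,1/2)$. Simultaneously for all designs, the hat
matrix is within $\delta$ of its limit once $K$ is of order
$p\,\kappa\log(e\kappa)/\delta^2$. This order is sharp at every level of
$\kappa$ above a constant, including the logarithm. For $d\le p/2$ it ranges
from $p/\delta^2$, which covers polynomial spectra, to $pd\log(ed)/\delta^2$ for
arbitrary designs. The variance reduction due to averaging already holds for all
designs when $K$ is of order $p/d$.
\end{abstract}

\section{Introduction}

Consider the linear model $Y=X\beta+\varepsilon$ with design
$X\in\R^{n\times p}$ and centered noise of covariance $\sigma^2I$. Let
$1\le d<p$ and $\Rank(X)\ge d$, and let $\phi\in\R^{p\times d}$ have i.i.d.\
$\mathcal N(0,1/d)$ entries. Compressed least squares regresses $Y$ on $X\phi$
\citep{mm,kaban14}. Its hat matrix $P(X,\phi)$ is the orthogonal projection onto
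the range of $X\phi$. The averaged estimator (ACLSE) of \citet{thm} uses
independent copies $\phi_1,\dots,\phi_K$. Its hat matrix and the limit for
$K\to\infty$ are
\[
H_K(X)=\frac1K\sum_{j=1}^KP(X,\phi_j)\qquad\text{and}\qquad H(X)=\E_\phi P(X,\phi).
\]

\citet{thm} study the limit. Its variance is $\sigma^2\tau$ with $\tau=\tr H^2$,
and they show that $\tau\in[d^2/p,d]$. They suggest that about a hundred
projections come close to the limit. For data fixed in advance this is justified
by
\[
\E\|(H_K-H)Y\|^2=Y'H(I-H)Y/K\le\|Y\|^2/(4K).
\]

Projections may, however, be drawn once, given to the workers and then kept,
while the analyst rescales, transforms or learns the variables in the light of
earlier fits. The design then depends on the projections, and averaging can fail
completely. If $Kd\le p/2$, there is a design with flat spectrum and rank at
least $p/2$ for which $X\phi_1=\dots=X\phi_K$. We therefore ask when a single
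draw of $\phi_1,\dots,\phi_K$ reproduces the limit for all designs at once.

For a fixed design much is known. The limit goes back to \citet{mts}, and
\citet{slawski} discusses it in connection with principal component regression.
It is close to a ridge hat matrix under a stable rank condition \citep{dllm} and
in proportional asymptotics \citep{lejeune}. The closest work on finite $K$ is
\citet{kaban20}. For a given covariance matrix, she shows that $O(p)$
projections suffice for the related averaged estimates of the matrix and, under
mild assumptions, of its inverse.

Dependence between data and projections has been studied for other tasks. A
single linear sketch can be defeated by adaptive queries \citep{hw}.
\citet{cn} show that among $O(p)$ independent sketches, most preserve the length
of any given vector. The idea of obtaining a guarantee for all inputs from an
ensemble is the same as here. \citet{apers} show that among polynomially many
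Gaussian matrices, most have no very small singular value on any given subspace.
For our problem, the general parameter count of \citet{gj} shows that $K$ of
order $p^2\log(ed)$ suffices for fixed accuracy. We determine the correct order.

Section~\ref{sec:theory} gives matching upper and lower bounds for the hat
matrix. Section~\ref{sec:mse} treats the mean squared error and the variance,
and Section~\ref{sec:discussion} lists what remains open. The proofs are in the
Appendix.

\section{Theoretical Results}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean and the operator norm, and $c,C$ for
positive absolute constants that may change from line to line. The notation
$a\asymp b$ means $cb\le a\le Cb$. Put $\bar d=\min(d,p-d)$.

\begin{definition}
For a design $X$ with $p$ columns, any number of rows and $\Rank(X)\ge d$, let
\[
\Delta_K(X)=\|H_K(X)-H(X)\|\qquad\text{and}\qquad
\kappa(X)=\frac{d-d^2/p}{\max(d-\tau(X),\,1/2)}.
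\]
\end{definition}

Averaging lowers the variance by $\sigma^2(d-\tau)$, and the largest possible
reduction is $\sigma^2(d-d^2/p)$. Apart from the truncation, $\kappa$ is the
factor by which a design falls short of this largest reduction. We always have
$1\le\kappa\le2\bar d$.

\begin{theorem}\label{upper}
With probability at least $1-e^{-p\bar d}$, all designs $X$ satisfy
\[
\Delta_K(X)\le C\sqrt{\frac{p\,\kappa(X)\log(e\kappa(X))}{K}}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Neither $n$ nor the condition number enters. The proof uses row-wise compression
to analyze column-wise compression: an exact identity replaces $X$ by designs
with at most $4d$ rows, and $\kappa$ grows by at most a constant factor with
high probability. The next result shows that every factor in the bound is
needed.

\begin{theorem}\label{lower}
Let $\kappa_0\ge20$ and $\bar\kappa=\min(\kappa_0,\bar d)$. For all $K\ge1$,
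\[
\E\sup_{X:\,\kappa(X)<\kappa_0}\Delta_K(X)\ \ge\
c\min\Big\{1,\sqrt{\frac{p\,\bar\kappa\log(e\bar\kappa)}{K}}\Big\}.
\]
The supremum is at least half its mean with probability at least
$1-e^{-c\min(K,p)}$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Letting $\kappa_0$ exceed $2\bar d$ removes the restriction on the design.

\begin{corollary}
For $0<\delta\le c$, the number of projections needed to have
$\sup_X\Delta_K(X)\le\delta$ with probability at least $3/4$ is of order
\[
\frac{d(p-d)\log(e\bar d)}{\delta^2}.
\]
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{upper}. For necessity, changing one $\phi_j$ moves
the supremum by at most $1/K$, so its mean and median differ by at most
$C/\sqrt K$. It remains to see that the median is at least $c/\sqrt K$ for
$K\ge C$ and at least $c$ otherwise. Take $X=\diag(I_2,wI_{d-1})$, padded with
zero columns, and let $w\to\infty$. The $(1,2)$ entry of $H_K-H$ tends to an
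average of $K$ independent copies of $\sin(\vartheta)/2$ with $\vartheta$
uniform on the circle. This law is continuous and the central limit theorem
applies. Hence the median is at least $c$ times the mean, and
Theorem~\ref{lower} concludes.
\end{proof}

Here $d(p-d)$ is the dimension of the manifold of $d$-dimensional subspaces, and
the requirement exceeds it by a logarithm. For $d=p/2$ it is $p^2\log p$, more
than the number of entries of $X'X$. The designs responsible have $d-k$ very
large eigenvalues followed by $2k$ moderate ones, with $k\asymp d/\kappa$.
Rotating their leading eigenspace by angles of order $\kappa^{-1/2}$ already
changes the fit in the moderate directions. This leaves $\kappa^{cpd}$
essentially different designs to choose from.

To evaluate $\kappa$ we compare with ridge regression. For $\Rank(X)>d$ let
\[
R_u=uXX'(I+uXX')^{-1},\qquad u>0.
\]
Let $R$ be the matrix $R_u$ with trace $d$, and put $\nu(X)=\tr R(I-R)$. That $R$
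approximates $H$ is the insight of \citet{dllm}. We need a version without
conditions on the spectrum.

\begin{lemma}\label{ridge}
Assume $\Rank(X)>d$. For every unit vector $y$ and every $t>0$,
\[
\Prob\big(|y'(P(X,\phi)-R)y|\ge t\big)\le6e^{-c\nu t^2}.
\]
Moreover $\|H-R\|\le C/\sqrt\nu$ and $1+d-\tau\asymp1+\nu$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Thus $\kappa\asymp\bar d/(1+\nu)$ can be read off the eigenvalues
$\lambda_1\ge\lambda_2\ge\dots$ of $X'X$. Let $d\le p/2$. If
$\lambda_{\lceil d/2\rceil}/\lambda_{2d}$ is bounded, as for
$\lambda_i=i^{-\alpha}$, then $\kappa$ is bounded, by \eqref{T} below. One list
of $O(p/\delta^2)$ projections then reproduces the ridge hat matrix up to
$\delta+O(d^{-1/2})$ on all such designs, whatever their principal directions.
For $\lambda_i=2^{-i}$, in contrast, $\nu\le C$ and $\kappa\asymp d$.

\section{Mean Squared Error of the Averaged Estimator}\label{sec:mse}

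Let $X$ and $\beta$ depend on the projections in any way, with the noise
independent of all three. The conditional mean squared error is
\[
\mathrm{MSE}_K=\|(I-H_K)X\beta\|^2+\sigma^2\tau_K,\qquad\tau_K=\tr H_K^2.
\]
Replacing $H_K$ by $H$ gives the quantity $\mathrm{MSE}_\infty$ bounded in
Theorem~4 of \citet{thm}. Both matrices lie between $0$ and $I$ and have trace
at most $d$, so
\[
|\mathrm{MSE}_K-\mathrm{MSE}_\infty|\le2\Delta_K(X)\,(\|X\beta\|^2+\sigma^2d).
\]
Conversely, $\|(I-H_K)^2-(I-H)^2\|\ge\Delta_K(X)^2$, by the inequality
$\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ for positive semidefinite matrices. For some
$\beta$ with $X\beta\ne0$ the bias terms therefore differ by at least
$\Delta_K(X)^2\|X\beta\|^2$. At fixed accuracy, the threshold
$p\,\kappa\log(e\kappa)$ thus applies to the bias as well. The variance needs
far fewer projections.

\begin{theorem}\label{variance}
Let $d\le p/2$ and $0<\delta<1$. If $K\ge C\delta^{-28}p/d$, then with
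probability at least $1-e^{-p}$ all designs satisfy
\[
|\sqrt{\tau_K}-\sqrt\tau|\le\|H_K-H\|_F\le\sqrt{\delta d}.
\]
If $K\le p/(2d)$, then almost surely some design has $\tau_K=d$ and
$\tau\le2d^2/p$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The variance factor is therefore close to $\tau$ on every design once the total
number $Kd$ of compressed variables is a large multiple of $p$. We have not
tried to optimize the exponent of $\delta$.

\section{Discussion}\label{sec:discussion}

For $d\le p/2$ and fixed accuracy, a bounded number of projections serves one
data set. Order $p/d$ gives the variance reduction on all data sets. Order
$p\,\kappa\log(e\kappa)$ gives the fitted values on all data sets up to level
$\kappa$, and order $pd\log(ed)$ gives them without restriction. The designs
that gain most from averaging are also those for which reuse is safest.

Theorem~\ref{lower} concerns the class of all designs below a given level of
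$\kappa$. A particular spectrum in this class may be easier. It also concerns
independent Gaussian projections, and we do not know whether a carefully
constructed list can do with fewer. Finally, its proof searches exponentially
many designs, so it leaves open whether a worst design can be found efficiently.

\section{Appendix}

We use Gaussian concentration, Sudakov's inequality, volumetric nets and the
uniform law of large numbers for VC classes as in \citet{vershynin}. Singular
values are denoted by $s_1\ge s_2\ge\dots\ge s_{\min}$. For an $a\times b$
standard Gaussian matrix $G$ we need three further facts.
\begin{itemize}
\item[(G1)] For fixed $D$, $\E\|DG\|\le\|D\|_F+\sqrt b\|D\|$. With probability
at least $1-e^{-t^2}$, all unit vectors $x$ satisfy
$\big|\|DGx\|-\|D\|_F\big|\le C(\sqrt b+t)\|D\|$. These are the one- and
two-sided Chevet inequalities \citep{vershynin}.
\item[(G2)] If $b\ge a\ge2$ and $l=b-a+1$, then
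$\Prob(s_{\min}(G)\le t)\le(e\sqrt b\,t/l)^l$
(\citealp{cd}; \citealp[Proposition A.3]{hmt}).
\item[(G3)] If $a=b$, $1\le l\le a$ and $t>1$, then
$\Prob(s_{a+1-l}(G)>Ctl/\sqrt a)\le e^{-ctl}$ \citep[Theorem 1.6]{wei}.
\end{itemize}

Let $h_1(u)\ge h_2(u)\ge\dots$ be the eigenvalues of $R_u$, and $h_i$ those of
$R$. Put $T=\sum_{i>d}h_i=\sum_{i\le d}(1-h_i)$. For every $u>0$,
\begin{equation}\label{T}
T/2\le\nu\le2T,\qquad
T\ge\min\Big\{\sum_{i>d}h_i(u),\ \sum_{i\le d}(1-h_i(u))\Big\}.
\end{equation}
For $\nu\ge T/2$, use the indices $i>d$ if $h_d\le1/2$ and the indices $i\le d$
otherwise. The last inequality holds because the first sum increases in $u$ and
the second decreases.

\subsection*{Proof of Lemma \ref{ridge}}

By rotation invariance we may take $X$ diagonal and invertible of size
$m=\Rank(X)$. Then $H=\diag(t_1,\dots,t_m)$ by sign symmetry. Write
$h(u)=y'R_uy$ and $\nu_u=\tr R_u(I-R_u)$. We claim that for $x>0$
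\begin{equation}\label{tail}
\Prob\big(y'Py\ge h(ue^{2x})\big)\le
3\exp\Big(-\tfrac12\big[(\tr R_u-d)x+\nu_u(x-1+e^{-x})\big]\Big).
\end{equation}

Put $z=e^x$ and $s=h(z^2u)$. The event says that the range of $\phi$ meets the
convex cone $\mathcal C=\{v:y'Xv\ge\sqrt s\|Xv\|\}$ outside the origin. Let $N$
be distributed on $\{0,\dots,m\}$ according to the intrinsic volumes of
$\mathcal C$. By the conic Crofton formula \citep{almt}, the probability is
$2\Prob(N\in\{m-d+1,m-d+3,\dots\})$. We bound the generating function of $N$ by
the method of \citet{mt}. By their Steiner formula, the squared norm of the
projection $\Pi g$ of a standard normal vector onto $\mathcal C$ has the mixture
law $\chi^2_N$.

Let $J=X'(I-yy'/s)X$. Then
\[
\det(I+wJ)=\det(I+wX'X)\,(1-h(w)/s),
\]
and $I+wJ$ is positive definite for $0\le w\le zu$. Since $v'Jv\le0$ on
$\mathcal C$,
\[
\|\Pi g\|^2=\max_{v\in\mathcal C}(2g'v-\|v\|^2)\le g'(I+uJ)^{-1}g.
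\]
Therefore
\[
\E z^{N/2}=\E e^{(1-1/z)\|\Pi g\|^2/2}\le z^{m/2}
\Big[\frac{\det(I+uX'X)}{\det(I+zuX'X)}\cdot\frac{s-h(u)}{s-h(zu)}\Big]^{1/2}.
\]
The last ratio is at most $2z$, because for each eigenvalue the corresponding
ratio equals $(z+1)(1+zu\lambda_i)/(z(1+u\lambda_i))$. The function
$x\mapsto\log\det(I+ue^xX'X)$ has derivative $\tr R_u$ at zero and second
derivative $\nu_{ue^x}\ge e^{-x}\nu_u$. Markov's inequality now gives
\eqref{tail}.

Replace $X$ by $(X')^{-1}$, the range of $\phi$ by its orthogonal complement and
$u$ by $1/u$. This turns $P$ into $I-P$ and $R_u$ into $I-R_u$. So \eqref{tail}
also bounds $\Prob(y'Py\le h(ue^{-2x}))$, with $d-\tr R_u$ in place of
$\tr R_u-d$. Take $R_u=R$ and $x=2t\le2$. As $|h(ue^{\pm2x})-h(u)|\le x/2$, we
obtain the tail bound of the lemma. Integration gives the bound on $\|H-R\|$.

If $m>d+8$, take $\tr R_u=d+8$ in \eqref{tail}. Since $h(uw)\le wh(u)$ for
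$w\ge1$, we get $\Prob(y'Py\ge wh(u))\le3w^{-2}$ and thus $t_i\le4h_i(u)$. Hence
\[
d-\tau=\sum_it_i(1-t_i)\le2\sum_{i>d}t_i\le8(T+8)\le16\nu+64.
\]
For $m\le d+8$ the same bound is immediate. Conversely, if $\nu\ge10$, both tail
bounds are below $1/2$ for $R_u=R$ and $x=1$. Then $t_i\ge h_i/(2e^2)$ and
$1-t_i\ge(1-h_i)/(2e^2)$, so $d-\tau\ge\nu/(4e^4)$. \qed

\subsection*{Reductions}

It suffices to consider invertible $p\times p$ designs. Indeed, append the rows
$tI_p$ to $X$ and call the result $X_t$. For every $\phi$ of rank $d$, the upper
left block of $P(X_t,\phi)$ tends to $P(X,\phi)$ as $t\to0$. For almost every
$\phi$ this limit has trace $d$, so the other blocks tend to zero. Hence
$\kappa(X_t)\to\kappa(X)$ and $\Delta_K(X)\le\liminf\Delta_K(X_t)$, and likewise
for the Frobenius norm. Finally, $X_t$ is an isometry times an invertible
matrix.

For invertible $X$, passing to $(X')^{-1}$ and to orthogonal complements
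exchanges $d$ and $p-d$. It preserves $\Delta_K$ and $d-\tau=\tr H(I-H)$, and
therefore $\kappa$. \emph{From now on $d\le p/2$ and $m=\min(p,4d)$.}

Call an $m\times p$ design \emph{regular} if it has rank $m$ and all $X\phi_j$
have rank $d$. If $p=m$, invertible designs are regular. Otherwise we compress
the rows.

\begin{lemma}\label{rows}
Let $p>m=4d$, let $X$ be invertible and let $\Gamma\in\R^{m\times p}$ be standard
Gaussian. For fixed $\phi_1,\dots,\phi_K$ of rank $d$, the design $\Gamma X$ is
almost surely regular. In both the operator and the Frobenius norm,
\[
\|(H_K-H)(X)\|^2\le4\,\E_\Gamma\|(H_K-H)(\Gamma X)\|^2.
\]
Moreover $\nu(\Gamma X)\ge c\nu(X)$ with probability at least $1-2e^{-d}$.
\end{lemma}

\begin{proof}
Regularity is clear. For fixed $y$ and $\phi$, the vector
$\Gamma(I-P(X,\phi))y$ is independent of $\Gamma X\phi$. The residual sum of
squares of $\Gamma y$ on $\Gamma X\phi$ is thus distributed as
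$y'(I-P(X,\phi))y\cdot\chi^2_{3d}$. Taking expectations gives
\[
(H_K-H)(X)=\frac1{3d}\E_\Gamma[\Gamma'D\Gamma],\qquad D=(H_K-H)(\Gamma X).
\]
The operator norm bound follows from Cauchy--Schwarz and
$\E\|\Gamma y\|^4=m(m+2)$ for unit $y$. For the Frobenius norm, let $W$ be
symmetric with $\|W\|_F=1$. Since $\tr D=0$, we have
$\langle W,\Gamma'D\Gamma\rangle=\langle\Gamma W\Gamma'-\tr(W)I,D\rangle$, and
$\E\|\Gamma W\Gamma'-\tr(W)I\|_F^2=m(m+1)$.

For the last claim take $X=\diag(\sqrt{\lambda_i})$, scaled so that $R=R_1$. Let
$\tilde\lambda_i$ be the eigenvalues of $X\Gamma'\Gamma X/d$ and put
$\tilde h_i=\tilde\lambda_i/(1+\tilde\lambda_i)$. By \eqref{T} it suffices to
bound $\sum_{i\le d}(1-\tilde h_i)$ and $\sum_{i>d}\tilde h_i$ from below by
$cT$. Each of the following events fails with probability at most $e^{-d}$.

By (G1), $\|\Gamma R^{1/2}\|^2\le Cd$. Then
$X\Gamma'\Gamma X/d\preceq C(I+X^2)$, so $1-\tilde h_i\ge c(1-h_i)$. This
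settles the first sum.

For the second sum fix a small $c_0>0$. Suppose $\sum_{d<i\le2d}h_i\ge c_0T$. By
(G2) the first $2d$ columns of $\Gamma$ have $s_{\min}\ge c\sqrt d$. Interlacing
gives $\tilde h_i\ge ch_i$ for $i\le2d$, which suffices. In the opposite case,
$D_0=\diag(\sqrt{h_i}\,1\{i>2d\})$ has $\|D_0\|^2\le c_0T/d$ and
$\|D_0\|_F^2\ge T/2$. By (G1),
$\Gamma X^2\Gamma'\succeq\Gamma D_0^2\Gamma'\succeq(T/4)I$. As $T\le d$, this
gives $\tilde h_i\ge T/(5d)$ for all $i\le4d$.
\end{proof}

Next we describe $P$ by bounded parameters. For an $m\times p$ design put
$B=(I+XX')^{-1/2}$ and $A=BX$, so that $AA'=R_1=I-B^2$. If $X\phi$ has rank $d$,
block inversion gives
\begin{equation}\label{saddle}
I-P(X,\phi)=B[M^{-1}]_{11}B,\qquad
M=\begin{pmatrix}I-AA'&A\phi\\ \phi'A'&0\end{pmatrix},
\end{equation}
where $[\,\cdot\,]_{11}$ is the upper left $m\times m$ block. In the eigenbasis
of $XX'$ we have $A\phi=R_1^{1/2}G$, where $G$ is $m\times d$ with i.i.d.\
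$\mathcal N(0,1/d)$ entries.

\begin{lemma}\label{invert}
Let $z=(\xi,\gamma)$ be a unit vector, $\xi=\xi_1+\xi_2$, $0<a\le1$ and
$S\ge\max(1,\|G\|)$. Assume
\[
\xi'(I-R_1)\xi\ge a\|\xi_2\|^2,\quad
\|R_1^{1/2}G\gamma\|\ge\sqrt a\|\gamma\|/S,\quad
\|G'R_1^{1/2}\xi_1\|\ge\sqrt a\|\xi_1\|/S.
\]
Then $\|Mz\|\ge a^2/(25S^4)$.
\end{lemma}

\begin{proof}
We may assume $\|Mz\|=\eta^2\le1$. The inner product of $Mz$ with
$(\xi,-\gamma)$ gives $\xi'(I-R_1)\xi\le\eta^2$. Thus $\|\xi_2\|\le\eta/\sqrt a$
and $\|(I-R_1)\xi\|\le\eta$. The first block of $Mz$ now gives
$\|\gamma\|\le2S\eta/\sqrt a$, and the second gives $\|\xi_1\|\le2S^2\eta/a$.
Summing, $1\le5S^2\eta/a$.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}

For $1\le\nu\le d$ put $\omega(\nu)=\sqrt{pd\log(ed/\nu)/(\nu K)}$. We show that
with probability at least $1-e^{-pd}$
\begin{equation}\label{goal}
\Delta_K(X)\le C\omega(\nu(X)\vee1)\quad\text{for all regular }X.
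\end{equation}
By Lemma~\ref{rows} and $e^{-d}\omega(1)^2\le C\omega(d)^2$, the same bound then
holds for all invertible $X$. This proves the theorem, because
$\kappa\asymp d/(\nu\vee1)$ by Lemma~\ref{ridge}.

\emph{Step 1: bounded $\nu$.} If $X\phi$ has rank $d$ and $\|y\|=1$, then
\[
y'P(X,\phi)y=\int_0^11\{\det(\phi'X'(sI-yy')X\phi)<0\}\,ds.
\]
The determinant is a polynomial of degree at most $4d$ in the at most $9pd$
parameters $(X,y,s)$. Sets defined by the sign of a polynomial of degree $l$ in
$q$ parameters have VC dimension at most $Cq\log(el)$ \citep{gj}. The VC law of
large numbers and the bounded differences inequality give
$\Delta_K(X)\le C\omega(1)$ for all regular $X$, with probability at least
$1-e^{-3pd}$. This proves \eqref{goal} for $\nu(X)\le256$.

Now fix a power of two $\nu\in[256,d]$, and write $L=d/\nu$ and
$\omega=\omega(\nu)$. We show that $\Delta_K(X)\le C\omega$ for all regular $X$
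with $\nu(X)\ge\nu$, with probability at least $1-e^{-3pd}$. A union bound over
$\nu$ then gives \eqref{goal}. We may assume $\omega\le1/2$, which implies
$K\ge p$.

Scale each $m\times p$ design of rank $m$ so that $R=R_1$. Let $\Theta$ be the
set of pairs $\theta=(A,b)$ with $\nu(X)\ge\nu$, $b=By$ and $\|y\|=1$. It lies
in the unit ball of the norm $\max(\|A\|,\|b\|)$, in dimension at most $8pd$. By
\eqref{saddle} we must control the centered empirical means of
\[
F_\theta(\phi)=b'[M^{-1}]_{11}b\in[0,1].
\]

\emph{Step 2: the norm of $M^{-1}$.} Let $k=\nu/4$ and $a=1/(16L)$. We have
$T\ge\nu/2$, $T\le k+4dh_{d+k}$ and $T\le k+d(1-h_{d-k})$. Hence $h_i\ge a$ for
$i\le d+k$ and $1-h_i\ge a$ for $i\ge d-k$. Let $G_\pm$ consist of the first
$d\pm k$ rows of $G$. Lemma~\ref{invert} applies to every unit $z$, with $\xi_1$
the first $d-k$ coordinates of $\xi$ and
\[
S=\max\{1,\ \|G\|,\ 1/s_{\min}(G_+),\ 1/s_{\min}(G_-)\}.
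\]
By (G1) and (G2), $\Prob(S>CLt)\le t^{-\nu/4}$ for $t\ge1$. So
$N_\theta=\max(1,\|M^{-1}\|)$ satisfies
\begin{equation}\label{N}
\Prob(N_\theta>CL^6t)\le t^{-\nu/16}\quad(t\ge1),\qquad
\|N_\theta\|_{L^q}\le CL^6\quad(q\le\nu/32).
\end{equation}

\emph{Step 3: increments.} Let $\theta,\tilde\theta\in\Theta$ be at distance at
most $\rho$, and put $U=2+\|(A-\tilde A)\phi\|/\rho$. Then
$\|M-\tilde M\|\le\rho U$, and $\|U\|_{L^q}\le C$ for $q\le d$ by (G1). The
gradient of $F_\theta$ in $\phi$ is $-2A'\xi\gamma'$, where
$(\xi,\gamma)=M^{-1}(b,0)$. The resolvent identity gives
\[
\|\nabla F_\theta-\nabla F_{\tilde\theta}\|_F\le
C\rho\,(N_\theta\vee N_{\tilde\theta})^3U.
\]
We use the Gaussian inequality
$\|f-\E f\|_{L^q}\le C\sqrt{q/d}\,\|\nabla f\|_{L^q}$ \citep{pisier}. It applies
because $F_\theta$ is bounded and is smooth outside an algebraic set of
codimension at least two. Let $D$ be the centered version of
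$F_\theta-F_{\tilde\theta}$. By \eqref{N} and H\"older's inequality,
\[
\|D\|_{L^q}\le v\sqrt{q/\nu}\quad\text{for }2\le q\le q_0=\nu/128,
\qquad v=C\rho L^{18}.
\]
For $q>q_0$ we use $|D|\le2$, so that $\E|D|^q\le2^qv^2/\nu$. If
$|s|\le q_0/(4e)$, the terms with $q>q_0$ in the series for $\E e^{sD}$ sum to
at most
\[
\frac{v^2}\nu\sum_{q>q_0}\Big(\frac{2e|s|}{q_0}\Big)^q\le\frac{Cv^2s^2}\nu.
\]
The other terms obey sub-Gaussian moment bounds. Hence
$\E e^{sD}\le e^{Cv^2s^2/\nu}$ for $|s|\le c\nu$, and with probability at least
$1-2e^{-x}$
\begin{equation}\label{bern}
\Big|\frac1K\sum_jD(\phi_j)\Big|\le
C\Big(v\sqrt{\frac x{\nu K}}+\frac x{\nu K}\Big).
\end{equation}

\emph{Step 4: chaining.} For $0\le l\le l_*=\lceil3\log_2(1/\omega)\rceil$, let
$\Theta_l\subset\Theta$ be a net of radius $\rho_l=2^{-l}L^{-18}$ with
\[
\log|\Theta_l|\le C(l+1)\mathcal E,\qquad
\mathcal E=pd\log(eL)=\omega^2\nu K.
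\]
By Lemma~\ref{ridge}, each $F_\theta$ is sub-Gaussian with variance proxy
$C/\nu$. So the centered empirical means are at most $C\omega$ in absolute value
on $\Theta_0$. Link each point of $\Theta_l$ to a nearest point of
$\Theta_{l-1}$ and apply \eqref{bern} with $x=C(l+1)\mathcal E$. Outside an
event of probability $e^{-4pd}$, the centered means on $\Theta_{l_*}$ are
bounded by
\[
C\omega+C\sum_{l=1}^{l_*}\big(2^{-l}\sqrt{l+1}\,\omega+(l+1)\omega^2\big)\le C\omega.
\]

\emph{Step 5: leaving the net.} Let $\theta$ be within $\rho=\rho_{l_*}$ of
$\tilde\theta\in\Theta_{l_*}$. Whenever both functions are defined,
\begin{equation}\label{lip}
|F_\theta-F_{\tilde\theta}|\le C\rho N_{\tilde\theta}^2U.
\end{equation}
This follows from the resolvent identity if $\rho N_{\tilde\theta}U\le1/2$, and
is trivial otherwise. By \eqref{N} the two expectations differ by at most
$C\omega$.

Call $j$ bad for $\tilde\theta$ if $N_{\tilde\theta}(\phi_j)>CL^6/\omega$. By
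\eqref{N} this has probability $\pi\le(\omega/e)^{\nu/16}$. For $C_1\ge1$, at
least $C_1\omega K$ indices are bad with probability at most
\[
(e\pi/\omega)^{C_1\omega K}\le\exp\big(-C_1\mathcal E/(32\omega)\big).
\]
As $l_*+1\le C/\omega$, a large $C_1$ allows a union bound over $\Theta_{l_*}$.

For a fixed $m\times p$ matrix $W$ with $\|W\|\le1$, the quantity
$K^{-1}\sum_j\|W\phi_j\|$ has mean at most $3$ and variance proxy $1/(Kd)$. It
is a seminorm in $W$, and $K\ge p$. A $1/2$-net of size $5^{4pd}$ therefore
bounds it by $C$ for all such $W$. Each of the last two events fails with
probability at most $e^{-4pd}$.

The bad indices contribute at most $C_1\omega$ to
$K^{-1}\sum_j|F_\theta-F_{\tilde\theta}|(\phi_j)$. By \eqref{lip} the others
contribute at most $C\rho L^{12}/\omega^2\le C\omega$. \qed

\subsection*{Proof of Theorem \ref{lower}}

Changing one $\phi_j$ moves the supremum by at most $1/K$, so the probability
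statement follows from the bound on the mean. The mean is non-increasing in $K$,
because $H_{K+1}$ is the average of its leave-one-out versions. It therefore
suffices to treat $K\ge Cp\,\bar\kappa\log(e\bar\kappa)$. We rescale $\phi$ to
have standard normal entries and first assume $d\ge10$.

\emph{Step 1: the designs.} Let $k=\max(5,\lceil3d/\kappa_0\rceil)$ and $r=d-k$.
Then $k\le d/2$ and $d/k\asymp\bar\kappa$. Let $\eta>0$ be a small absolute
constant, to be chosen at the end. Until then $c$ and $C$ do not depend on
$\eta$. For $Z\in\R^{r\times(p-2k)}$ with orthonormal rows, consider the block
diagonal design
\[
X=\diag(\eta^2,\ I_{2k-1},\ wZ),\qquad w\to\infty.
\]
Split the rows of $\phi$ accordingly into $g'$, $G_0$ and $G_1$. Let the columns
of $N\in\R^{d\times k}$ be an orthonormal basis of $\ker(ZG_1)$. Then $h=N'g$
and $W=G_0N$ are standard Gaussian. As $w\to\infty$, $P(X,\phi)$ tends to
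$\diag(P_0,I_r)$, where $P_0$ projects onto the range of $\binom{\eta^2h'}{W}$.

The matrix $\E P_0$ is diagonal with trace $k$, and its last $2k-1$ entries are
equal. They therefore lie in $[1/3,2/3]$. For large $w$ we get $d-\tau>k/3$ and
$\kappa(X)<\kappa_0$. Also $H(X)_{12}=0$. The supremum in the theorem is thus at
least $\max_ZK^{-1}\sum_jP_0(Z,\phi_j)_{12}$, for any finite set of matrices
$Z$. By the Sherman--Morrison formula,
\[
(P_0)_{12}=\frac{\eta^2g'\gamma_Z}{1+\eta^4h'(W'W)^{-1}h},\qquad
\gamma_Z=N(W'W)^{-1}W'e_1.
\]
Put $\bar\gamma_Z=\gamma_Z1\{s_{\min}(W)\ge\eta\sqrt k\}$. By (G2) the indicator
vanishes with probability at most $(4\eta)^k$. Define $\zeta_Z$ by
\[
\eta^{-2}(P_0)_{12}=g'\bar\gamma_Z+\zeta_Z.
\]

\emph{Step 2: a packing.} Let $q=p-d-k$, so that $q\ge\max(r,p/4)$, and let
$n_0=\lceil r/4\rceil$ and $0<t\le1$. Matrices in $\R^{r\times q}$ of norm at
most $2$ and rank below $n_0$ can be covered by $(C/t)^{rq/2}$ balls of radius
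$t$. To see this, write them as products of two bounded factors with inner
dimension $n_0-1$. The matrices of norm at most $2$ with $s_{n_0}<t$ therefore
have volume at most $(C/t)^{rq/2}(2t)^{rq}$ times that of the unit ball.

A maximal family of matrices $E$ in the unit ball with $s_{n_0}(E-\tilde E)\ge t$
for all pairs thus has at least $(Ct)^{-rq/2}$ members. Take $t=c\sqrt{k/d}$ and
$Z=(I+EE')^{-1/2}[I,E]$. After discarding members we have a set $\mathcal Z$
with
\[
\Lambda=\log|\mathcal Z|\asymp pd\log(ed/k).
\]
The rows of $Z_\perp=(I+E'E)^{-1/2}[-E',I]$ complete those of $Z$ to an
orthonormal basis. For distinct members,
\[
\tilde ZZ_\perp'=(I+\tilde E\tilde E')^{-1/2}(\tilde E-E)(I+E'E)^{-1/2}
\]
has $n_0$ singular values of at least $t/2$.

\emph{Step 3: separation.} We claim that for distinct $Z,\tilde Z\in\mathcal Z$
and small $\eta$,
\begin{equation}\label{sep}
\Prob\big(\|\bar\gamma_Z-\bar\gamma_{\tilde Z}\|\ge c/\sqrt k\big)\ge1-e^{-5k}.
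\end{equation}
With probability at least $1-2e^{-6k}$ we have $\bar\gamma_Z=\gamma_Z$ and
$\|\gamma_Z\|\ge\|W'e_1\|/\|W\|^2\ge c/\sqrt k$. The vector
$\bar\gamma_{\tilde Z}$ lies in the kernel of $\tilde G=\tilde ZG_1$. So it
suffices to show that $x=\gamma_Z/\|\gamma_Z\|$ has distance at least $c$ from
this kernel with probability at least $1-2e^{-6k}$.

After rotating the rows of $\tilde Z$ we can write
$\tilde G=\tilde ZZ'(ZG_1)+SG_2$. Here $S$ is the diagonal matrix of the
singular values of $\tilde ZZ_\perp'$ in decreasing order, and $G_2$ is standard
Gaussian and independent of $(ZG_1,G_0)$. The vector $x$ is a function of
$(ZG_1,G_0)$, and $ZG_1x=0$. Hence $\tilde Gx=S\xi$, where $\xi=G_2x$ is
standard normal and independent of $G_\perp=\tilde G(I-xx')$.

If $G_\perp$ has rank below $r$, then $x$ lies in the row space of $\tilde G$
and the distance is one. Otherwise the squared distance is
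\[
\frac{\xi'\Omega\xi}{1+\xi'\Omega\xi},\qquad
\Omega=S(G_\perp G_\perp')^{-1}S\succeq S(\tilde G\tilde G')^{-1}S.
\]
The leading $n_0\times n_0$ block of $(\tilde G\tilde G')^{-1}$ has the law of
$(G_3G_3')^{-1}$, with $G_3$ standard Gaussian of size $n_0\times(n_0+k)$. Let
$\ell=\lceil k/4\rceil\le n_0$. Adding $k$ rows to $G_3$ and applying (G3) gives
$s_{n_0+1-\ell}(G_3)\le Ck/\sqrt d$ with probability at least $1-e^{-6k}$. By
interlacing, $\Omega$ then has $\ell$ eigenvalues of at least
$ct^2d/k^2\ge c/k$. Finally, $\xi$ is independent of $\Omega$, and
$\Prob(\chi^2_\ell\le ck)\le e^{-6k}$. This proves \eqref{sep}.

For a given pair, the event in \eqref{sep} fails for at least half of the
indices $j$ with probability at most $2^Ke^{-5kK/2}\le e^{-2kK}$. If
$K\ge2\Lambda/k$, then with probability at least $1/2$ this happens for no pair.
Condition on everything except $g_1,\dots,g_K$. The conditional mean of the
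following maximum is always nonnegative, and Sudakov's inequality gives
\begin{equation}\label{sud}
\E\max_{Z\in\mathcal Z}\frac1K\sum_jg_j'\bar\gamma_Z(\phi_j)\ge
c\sqrt{\frac\Lambda{kK}}.
\end{equation}

\emph{Step 4: the remainder.} The variable $\zeta=\zeta_Z$ is odd in $g$, hence
symmetric, and $\chi=g'\gamma_Z/\|\gamma_Z\|$ is standard normal. Let
$\mathcal A$ be the event that $s_{\min}(W)\ge\eta\sqrt k$ and
$\|h\|^2\le k/\sqrt\eta$. For small $\eta$ we have
$\Prob(\mathcal A^c)\le(5\eta)^k$. On $\mathcal A$,
$|\zeta|\le\sqrt{\eta/k}\,|\chi|$, and everywhere
$|\zeta|\le\eta^{-2}(1+|\chi|/\sqrt k)$. For $|s|\le\eta^2k$ it follows that
\[
\E e^{s\zeta}=\E\cosh(s\zeta)\le e^{\eta s^2/(2k)}
+s^2\eta^{-4}\,\E\big[(1+|\chi|)^2e^{k+\sqrt k|\chi|}1_{\mathcal A^c}\big].
\]
By H\"older's inequality with exponents $10$ and $10/9$, the last term is at
most $s^2C^k\eta^{9k/10-4}$. As $k\ge5$, this is at most
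$s^2(C\eta^{1/10})^k\le C\eta^{1/10}s^2/k$ for small $\eta$. Thus
$\E e^{s\zeta}\le\exp(C\eta^{1/10}s^2/k)$.

If $K\ge\eta^{-5}\Lambda/k$, we may take $s=\eta^{-1/20}\sqrt{k\Lambda/K}$ and
obtain
\[
\E\max_{Z\in\mathcal Z}\Big(-\frac1K\sum_j\zeta_Z(\phi_j)\Big)\le
\frac\Lambda{sK}+\frac{C\eta^{1/10}s}k\le C\eta^{1/20}\sqrt{\frac\Lambda{kK}}.
\]
Fix $\eta$ so that this is at most half of the right side of \eqref{sud}. Since
$\Lambda/k\asymp p\,\bar\kappa\log(e\bar\kappa)$, the theorem follows for
$d\ge10$.

\emph{Step 5: $d\le9$.} Now all designs have $\kappa<20$, and we need the bound
$c\sqrt{p/K}$ for $K\ge p$. Take $X=\diag(1,v',wI_{d-1})$ with a unit vector
$v\in\R^{p-d}$ and $w\to\infty$. As in Step 1, $H_{12}=0$ and
\[
P(X,\phi_j)_{12}\to\frac{g_j\,v'z_j}{g_j^2+(v'z_j)^2},
\]
with independent standard normal $(g_j,z_j)\in\R^{1+p-d}$. Flip the sign of each
pair so that $g_j>0$, and choose $v=\bar z/\|\bar z\|$, where $\bar z$ is the
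mean of the $z_j$. Given $\bar z$ and $g_j$, the variable $v'z_j$ has law
$\mathcal N(\|\bar z\|,1-1/K)$.

The function $x\mapsto\E[g_jx/(g_j^2+x^2)]$ is odd and is positive for $x>0$.
Comparing the normal density at $x$ and $-x$ shows that its mean under this law
is at least $c\|\bar z\|1\{\|\bar z\|\le1\}$. Since
$K\|\bar z\|^2\sim\chi^2_{p-d}$, the expectation of this is at least
$c\sqrt{p/K}$. \qed

\subsection*{Proof of Theorem \ref{variance}}

For the second claim let $X$ be the orthogonal projection whose kernel is
spanned by the columns of all $\phi_j-\phi_1$. The matrices $X\phi_j$ coincide
and almost surely have rank $d$, so $\tau_K=d$. On the other hand
$\tau=d^2/\Rank(X)\le2d^2/p$.

For the first claim it suffices to show $\|H_K-H\|_F^2\le C\delta d$ for
$\delta\le1/4$. If $d\le\delta^{-2}$, this follows from Theorem~\ref{upper} and
$\|H_K-H\|_F^2\le2d\Delta_K$. So let $d>\delta^{-2}$. By Lemma~\ref{rows} we
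need only consider regular designs.

Scale each $m\times p$ design of rank $m$ so that $\lambda_d=1$, and let
$k=\lceil\delta d\rceil$. Consider the vectors $(\xi,\gamma)$ with
$\xi_i=\gamma_i=0$ for $d-k<i\le d$. They form a subspace of codimension $2k$.
On it, Lemma~\ref{invert} applies with $a=1/2$ and with $S$ determined by
$\|G\|$ and the upper left $d\times(d-k)$ and $(d-k)\times d$ blocks of $G$. By
(G1) and (G2), $S\le C/\delta$ with probability at least $1-e^{-k}\ge1-\delta$.
In that case $M$ has at most $2k$ eigenvalues in $[-2\eta,2\eta]$, where
$\eta=c\delta^4$.

Let $[x]$ denote $x$ clipped to $[0,1]$. Put $f(x)=[2-|x|/\eta]$ and
$\psi(x)=x/\max(x^2,\eta^2)$. Apply these functions spectrally, and define
\[
V=\tr f(M),\qquad Q_0=B[\psi(M)]_{11}B,\qquad Q=[Q_0].
\]
We have just shown that $\E V\le2k+5d\delta\le9\delta d$. By \eqref{saddle},
$Q_0-(I-P)$ has rank at most $V$. Intersect its kernel with the range and with
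the kernel of $P$. The sum of the two intersections has codimension at most
$2V$, and $Q=I-P$ on it. As $\|Q-(I-P)\|\le1$,
\begin{equation}\label{rank}
\|Q-(I-P)\|_F^2\le2V.
\end{equation}

A Lipschitz function keeps its constant when applied to symmetric matrices in
Frobenius norm. So $\Psi=(Q,V/\sqrt d)$ is a $C\eta^{-2}$-Lipschitz function of
$(B,A\phi)$ in this norm, and $\|\Psi\|_F\le C\sqrt d$. For fixed $(A,B)$, the
deviation
\[
\Big\|\frac1K\sum_j\Psi(\phi_j)-\E\Psi\Big\|_F
\]
has mean at most $C\sqrt{d/K}$ and variance proxy $C\eta^{-4}/(Kd)$. Take an
$\eta^3$-net of the pairs $(A,B)$ in operator norm, of size
$\exp(Cpd\log(1/\eta))$. With probability at least $1-e^{-2p}$, the deviation is
at most $C\eta^{-2}\sqrt{p\log(1/\eta)/K}$ on the net. For $K\ge\eta^{-7}p/d$
this is at most $C\eta\sqrt d$.

With the same probability $\|K^{-1}\sum_j\phi_j\phi_j'\|\le C$, by (G1). Then
$K^{-1}\sum_j\|W\phi_j\|_F\le C\sqrt d\,\|W\|$ for all $m\times p$ matrices $W$.
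Leaving the net therefore costs at most
$C\eta^{-2}\eta^3\sqrt d=C\eta\sqrt d$.

It follows that $K^{-1}\sum_jV(\phi_j)\le C\delta d$ for all regular designs.
By \eqref{rank},
\[
\|H_K-H\|_F\le C\eta\sqrt d+\Big(\frac2K\sum_jV(\phi_j)\Big)^{1/2}
+(2\,\E V)^{1/2}\le C\sqrt{\delta d}.
\]
This completes the proof. \qed

\end{document}
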